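# On the validity of the power series algorithm: divergence for asymmetric shortest queue models, and a stable network with a wrong limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The power series algorithm (PSA) expands the equilibrium distribution of a queueing model in powers of the load $\rho$, and sums the expansion after a bilinear change of variable. Its use at all stable loads rests on the hypothesis that the state probabilities are analytic on the disc $|\rho-\frac12|\le\frac12$. We disprove this hypothesis for join the shortest queue routing, in two settings.

For two exponential servers with speeds $1$ and $\varepsilon$, the poles of the mean queue length become dense in the unit disc as $\varepsilon\to0$. At any prescribed load, PSA therefore diverges for every bilinear map once $\varepsilon$ is small. We also treat $N$ identical servers, or $N$ identical random access relays with transmission probability $O(1/N)$, with ties broken by lowest index. For large $N$, the series of some state probability then diverges at all stable loads above $C/N$.

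Outside the shortest queue family, we construct a stable network of three queues for which PSA converges on $[0,1]$, but to wrong values when $\rho>\frac12$. Finally, we show that a classical summation method recovers the correct values for the shortest queue models at every stable load.

## 1 Introduction

Few methods give accurate equilibrium results for more than two interacting queues, and PSA is one of the most widely applicable. It turns the balance equations into a recursion for the Taylor coefficients of the state probabilities at load zero.

Saxena, Dimitriou and Kapodistria [16] apply PSA to a random access network in which each packet is forwarded to the relay with the shortest queue. They recommend it for asymmetric relays and for more than two relays. They also stress that its theoretical foundation is incomplete and that it has no error bound. Their justification is the customary one [16, Assumption A2]:

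> **(H)** Every equilibrium probability, as a function of $\rho$, continues analytically to a domain containing the disc $|\rho-\frac12|\le\frac12$.

The resulting expansion is stated there, with reference to the PSA literature, to be valid for join the shortest queue (JSQ) systems. In this work we examine whether (H) holds for JSQ, and whether a convergent PSA must give the right answer.

### 1.1 Related work

PSA goes back to Beneš [3] and to Hooghiemstra, Keane and van de Ree [9]. Blanc developed it into a general method [4] and applied it to the shortest queue model [6]. Van den Hout and Blanc [11] and Koole [12] extended it to wide classes of Markov processes.

The convergence results known to us are of two kinds. Sufficient conditions for analyticity in light traffic appear in [11]. For finite state spaces the probabilities are rational, and the $\epsilon$-algorithm, used with PSA in [5], recovers them [10, 12]. Separately, Malyshev and Menshikov [14] derive local analyticity from Lyapunov functions.

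None of these results locates the singularities of a JSQ model with unlimited buffers. For loss systems, a failure of (H) can be read off from Erlang's formula. We know of no earlier disproof for JSQ.

The asymmetric two-server model was solved at fixed real load by Adan, Wessels and Zijm [1] and by Cohen [7]. The poles studied there lie in the variable of the generating function, whereas ours lie in the load. Our grouping of states by the longest queue is in the spirit of Dester, Fricker and Tibi [8].

### 1.2 Contribution

**Application oriented contribution.** We prove that PSA can diverge in the models for which it is recommended, whichever bilinear map is used. This happens for two exponential servers with sufficiently different speeds (Corollary 3.2). It also happens for many servers or relays when a suitable fixed group is preferred at ties, even if all speeds are equal (Theorem 4.1). If that group has a different speed, however slightly, the series of the mean queue length diverges too. We give a different summation of the same coefficients, with an error bound (Proposition 6.1).

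**Fundamental contribution.** We locate singularities of the two-server model in the complex load plane as the speed ratio tends to zero. They fill the unit disc, and so approach every stable load (Theorem 3.1). We also show that stability and convergence together do not validate PSA. In an explicit three-queue network it converges to a positive solution of the balance equations that is not the equilibrium distribution (Theorem 5.1).

### 1.3 Paper structure

Section 2 describes the models and the algorithm. Sections 3, 4 and 5 treat two servers, many relays and the three-queue network. Section 6 compares summation methods, and Section 7 concludes. One technical lemma is proved in Appendix A.

## 2 The model

There are $N$ queues, and the state is $x\in\mathbb Z_+^N$. Let $A$ be the stochastic matrix that adds one packet to a shortest queue, with ties broken by a fixed, possibly random, rule. Let $D$ be the generator under which each non-empty queue $k$ loses a packet at rate $\mu_k>0$.

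The *classical model* has generator $\lambda(A-I)+D$, capacity $g=\sum_k\mu_k$ and load $\rho=\lambda/g$.

The *relay model* is the $N$-relay version of [16]. In each slot a packet first arrives with probability $\lambda$. Each non-empty relay $k$ then transmits with probability $a_k=\mu_k/(1+\mu_k)$, and succeeds if no other relay transmits. The transition matrix is
$$P=\big(I+\lambda(A-I)\big)(I+\Phi D),$$
where $\Phi$ is diagonal with entries $\prod_{k:x_k>0}(1+\mu_k)^{-1}$. The capacity and the load are
$$g=\frac{\sum_k\mu_k}{\prod_k(1+\mu_k)},\qquad \rho=\frac{\lambda(1-g)}{(1-\lambda)g}.$$

We write $\pi$ for the equilibrium distribution and $\mathbb EQ$ for the mean total queue length. A *performance measure* is a function $h(\rho)=\sum_x\pi(x)f(x)$ with $f$ polynomially bounded.

Matrices act on row vectors in $\ell^1(V)$, which has norm $\sum_x|\nu(x)|V(x)$. The corresponding operator norm is
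$$\|B\|=\sup_x\sum_y|B(x,y)|V(y)/V(x).$$
By $\mathbf 1\delta_0$ we denote the matrix whose rows all equal the unit mass $\delta_0$ at the empty state.

### 2.1 Stability condition

The following is a standard Lyapunov argument, cf. [14].

**Proposition 2.1.** *In both models there is a unique equilibrium distribution for $\rho<1$. Every performance measure is holomorphic on a complex neighbourhood of $[0,1)$.*

*Proof.* Put $g_k=g\mu_k/\sum_l\mu_l$. A non-empty queue $k$ loses a packet with probability, or rate, at least $g_k$. Hence the mean drift $m(x)$ satisfies
$$\langle x,m(x)\rangle\le\lambda\min_kx_k-\sum_kg_kx_k\le-(1-\lambda/g)\sum_kg_kx_k .$$

In the classical model, let $P$ be a uniformisation. The jumps are bounded, so for small $\beta>0$ the function $V=e^{\beta\|x\|_2}$ satisfies $PV\le(1-c)V$ outside a finite set, for some $c>0$. The empty state is accessible from every state and has a self-loop. By the $V$-uniform ergodic theorem [15, Theorem 16.0.1], $P^t\to\mathbf 1\pi$ geometrically in operator norm.

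Thus $I-P+\mathbf 1\delta_0$ is invertible on $\ell^1(V)$, and $\pi=\delta_0(I-P+\mathbf 1\delta_0)^{-1}$. Since $P$ is affine in $\lambda$, this expression is holomorphic near each $\lambda\in[0,g)$. ∎

### 2.2 The power series algorithm

PSA computes the Taylor coefficients of $h$ at zero in the variable
$$\theta=\frac{(1+G)\rho}{1+G\rho},\qquad G\ge0 .$$
We assume exact arithmetic and call the result the *$\theta$-series* of $h$.

Let $\mathcal D(s)$ be the open disc with diameter $[0,s]$. The set $|\theta|\le1$ is the closed disc with diameter $[-1/(1+2G),1]$, which shrinks to $\overline{\mathcal D(1)}$ as $G\to\infty$. This is why (H) gives convergence at all loads for large $G$. We need a converse.

**Lemma 2.2.** *Suppose that, for some $G\ge0$, the $\theta$-series of a performance measure $h$ converges at a load $\rho_0\in(0,1)$. Then $h$ extends holomorphically from $(0,\rho_0)$ to $\mathcal D(\rho_0)$.*

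*Proof.* The sum is holomorphic where $|\theta|<\theta(\rho_0)$, that is, where $|1/\rho+G|>1/\rho_0+G$. This region contains $\mathcal D(\rho_0)=\{\operatorname{Re}(1/\rho)>1/\rho_0\}$. The sum equals $h$ near zero, and hence on $(0,\rho_0)$ by Proposition 2.1. ∎

## 3 Equilibrium analysis: two servers with unequal speeds

Consider the classical model with $N=2$, $\mu_1=1$ and $\mu_2=\varepsilon$, so that $\rho=\lambda/(1+\varepsilon)$. Ties go to the second server with a fixed probability $p\in[0,1]$.

**Theorem 3.1.** *Let $0<r<1$, and let $K$ be a compact subset of $\{|\lambda|<r\}\setminus\{0,-p\}$. There is a constant $C$ such that, for all sufficiently small $\varepsilon$:*

1. *the state probabilities and $\mathbb EQ$ extend meromorphically to $|\lambda|<r$;*
2. *every point of $K$ lies within distance $C/\log(1/\varepsilon)$ of a common pole of $\mathbb EQ$ and of some state probability.*

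**Corollary 3.2.** *Fix $\rho_0\in(0,1)$. There is $c>0$ such that, for all sufficiently small $\varepsilon$:*

1. *Hypothesis (H) fails, and for every $G\ge0$ the $\theta$-series of $\mathbb EQ$ diverges at every load in $[\rho_0,1)$.*
2. *Let $\rho=\psi(\theta)$ be any univalent map of the unit disc with $\psi(0)=0$ and $\psi(\theta_0)=\rho_0$. If the Taylor series of $\mathbb EQ\circ\psi$ converges in the unit disc, then $1-|\theta_0|\le2\varepsilon^c$.*

Both $G$ and $\psi$ may depend on $\varepsilon$.

### 3.1 The balance equations

We look for an unnormalised solution $\nu(i,j)$, and call $\max(i,j)$ the *level*. Put
$$d_m=\nu(m,m),\qquad u_m(j)=\nu(m,j)\quad(j<m),\qquad f_m(i)=\varepsilon\sum_{k<i}\nu(k,m)\quad(i\le m),$$
with $u_m(-1)=0$. Balancing the flow between levels $m-1$ and $m$ gives
$$\lambda d_{m-1}=f_m(m)+\sum_{j<m}u_m(j).\tag{1}$$
Balance for the set $\{(k,m):k<i\}$, where $1\le i\le m$, gives
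$$\nu(i,m)=\lambda\nu(i-1,m)+f_m(i)-f_{m+1}(i)-p\lambda d_{m-1}\mathbf 1_{i=m}.\tag{2}$$
Balance at the state $(m,j)$, where $j<m$, gives
$$(1+\lambda+\varepsilon\mathbf 1_{j>0})u_m(j)=u_{m+1}(j)+\lambda u_m(j-1)+\varepsilon\nu(m,j+1)+(1-p)\lambda d_{m-1}\mathbf 1_{j=m-1}.\tag{3}$$

Conversely, (1)–(3) for all $m>M$ imply balance at every state above level $M$. Indeed, (2) and (3) give balance off the diagonal, and (1) for $m$ and $m+1$ gives balance for level $m$ as a whole. These equations involve the lower levels only through $d_M$.

Define
$$\kappa=\frac{\lambda(\lambda+p)}{1+\lambda},\qquad w_m=\frac{\lambda^{m+1}(1-\lambda)^2(\lambda+p)}{\varepsilon(1+p\lambda)},\qquad \eta_m=(\varepsilon+r^m)^{1/2}.$$

**Lemma 3.3.** *If $\eta_M$ is small enough in terms of $r$, then (1)–(3) for $m>M$ have a solution with $d_M=1$ that is holomorphic in $|\lambda|<r$. Its polynomial moments converge absolutely and uniformly there. For $m>M$ we have $d_m=\gamma_md_{m-1}$, and*
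$$\gamma_m=\lambda^2+w_m+O\big(\eta_m(1+|\lambda|^m/\varepsilon)\big),\tag{4}$$
$$f_m(m)=\big(\kappa+O(\eta_m)\big)d_{m-1},\qquad \sum_j|u_m(j)|=O(|d_{m-1}|),\tag{5}$$
$$f_m(i)=\frac{1-\lambda^i}{1-\lambda^m}f_m(m)+O\big((\varepsilon+|\lambda|^m)r^{-m/2}|d_{m-1}|\big).\tag{6}$$
*The implied constants depend only on $r$.*

The proof is in Appendix A.

### 3.2 Location of the poles

We prove Theorem 3.1 in four steps.

**Step 1: meromorphic continuation.** Take the solution of Lemma 3.3. The balance equations at levels at most $M$ form a finite linear system, driven by the inflow from level $M+1$. Its determinant is a polynomial in $(\lambda,\varepsilon)$. It is non-zero for $\lambda>0$, because level $M+1$ is accessible from every state.

Summing these equations and using (1) shows that their solution has $\nu(M,M)=1$, as required. We thus obtain a summable solution $\nu$ of all balance equations, meromorphic in $|\lambda|<r$. Put $Z=\sum\nu(i,j)$. Ergodicity gives $\pi=\nu/Z$ for $0<\lambda<r$, which proves part 1.

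At $\varepsilon=0$ the finite system is block triangular in $j$. Gaussian elimination in a block, starting from $i=0$, gives the pivot $\lambda$ for $i\le j$, the pivot $\lambda+p$ for $i=j+1$, and the pivot $1+\lambda$ thereafter. None of these vanishes on $K$. Hence, for fixed $M$, the values of $\nu$ at levels at most $M$ stay bounded near $K$ as $\varepsilon\to0$.

Near $K$ we also have $|w_m|\asymp|\lambda|^m/\varepsilon$. We now fix $M$ so large that, for small $\varepsilon$ and all $m>M$, the error in (4) is at most $(1+|w_m|)/2$ there.

**Step 2: rescaling.** Suppose that part 2 fails. Then there are a sequence $\varepsilon\to0$ and points $\lambda_\varepsilon\in K$ whose distance to the common poles is not $O(1/\log(1/\varepsilon))$ along any subsequence.

Let $n$ be the least integer with $|w_n(\lambda_\varepsilon)|\le1$. Then $n\asymp\log(1/\varepsilon)$ and $\varepsilon=O(r^n)$. Passing to a subsequence, we may assume that $\lambda_\varepsilon\to q\in K$ and $w_n(\lambda_\varepsilon)\to w_*\ne0$. Choose $z_0$ with $w_*e^{z_0}=-q^2$, and set
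$$\lambda=\lambda_\varepsilon e^{z/n},\qquad w=w_*e^z,\qquad |z-z_0|\le1 .$$
All limits below are uniform in $z$.

By (4), $\gamma_{n+k}\to q^2+wq^k$ for each $k\in\mathbb Z$. Moreover, there is a fixed $L\ge2$ such that
$$|\gamma_m|\ge2\quad(M<m\le n-L),\qquad |\gamma_m|\le r\quad(m\ge n+L).$$
Put $d_*=d_{n-L}$, so that $|d_*|\to\infty$. Then
$$d_m/d_*=O(2^{m-n})\quad(M\le m\le n),\qquad d_m/d_*=O(r^{m-n})\quad(m\ge n).\tag{7}$$
Furthermore $d_{n+k}/d_*\to x_k$, where
$$x_{-L}=1,\qquad x_k=(q^2+wq^k)x_{k-1}.\tag{8}$$
The series $S(y)=\sum_{k\in\mathbb Z}x_ky^k$ converges for $0<|y|<|q|^{-2}$.

Let $Y=\sum(i+j-n)\nu(i,j)$, so that $\mathbb EQ=n+Y/Z$. We claim that, with $\kappa$ evaluated at $q$,
$$\frac{\varepsilon Z}{d_*}\to\kappa S(1),\qquad \frac{\varepsilon Y}{d_*}\to\kappa\Big(S'(1)+\frac{S(1)}{1-q}\Big),\qquad \frac{\varepsilon\nu(0,n)}{d_*}\to\kappa(1-q)x_{-1}.\tag{9}$$

Levels at most $M$ are negligible by Step 1. By (4) and (5), a level $m>M$ contributes $(\kappa+O(\eta_m))d_{m-1}$ to $\varepsilon Z$. The first limit follows by dominated convergence, using (7).

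The states $(i,m)$ with $i<m$ contribute
$$(m-n)f_m(m)+\sum_{i=1}^{m-1}\big(f_m(m)-f_m(i)\big)$$
to $\varepsilon Y$. By (4)–(6), the whole of level $m$ therefore contributes
$$\Big(m-n+\sum_{i=1}^{m-1}\frac{\lambda^i-\lambda^m}{1-\lambda^m}\Big)f_m(m)+O\big((m+n)(\varepsilon+r^m)r^{-m/2}|d_{m-1}|\big).$$
After division by $d_*$, the error is $O(nr^{m/2}2^{m-n})$ for $m\le n$ and $O(mr^{m/2})$ for $m>n$. Its sum over $m$ tends to zero, which gives the second limit. The third follows from (5) and (6), since $\varepsilon\nu(0,n)=f_n(1)$.

**Step 3: summation of the limit.** The series $S$ is a case of Ramanujan's bilateral sum, and we derive what is needed. By (8),
$$(1-q^2y)S(y)=wqy\,S(qy).\tag{10}$$
At $y=1/q$ this reads $(1-q)S(1/q)=wS(1)$. As $y\to q^{-2}$ radially, the left side of (10) tends to $\lim_kq^{-2k}x_k$, by Abel's theorem. The right side tends to $wS(1/q)/q$. Hence
$$S(1)=\frac{(1-q)q^{2L+1}}{w^2}\prod_{k>-L}(1+wq^{k-2}).$$
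As a function of $z$, this has an isolated zero at $z_0$, where $w=-q^2$.

At $z=z_0$, recursion (8) gives $x_{-1}\ne0$, and $x_k=0$ for $k\ge0$. The function $H(y)=yS(y)$ then tends to $x_{-1}$ at infinity. By (10), it satisfies $H(y)=(1-1/(qy))H(y/q)$. Thus
$$H(y)=x_{-1}\prod_{l\ge0}(1-q^{l-1}/y).$$
The zero at $y=1$ is simple, so $S'(1)\ne0$.

**Step 4: conclusion.** By (9) and Hurwitz's theorem, $Z$ vanishes at points $z_\varepsilon\to z_0$. By (9) and Step 3, neither $Y$ nor $\nu(0,n)$ vanishes there. These points give common poles of $\mathbb EQ$ and $\pi(0,n)$ at distance $O(1/n)$ from $\lambda_\varepsilon$. This contradiction proves Theorem 3.1. ∎

*Proof of Corollary 3.2.* Take $r>\rho_0$. For part 1, apply Theorem 3.1 with $K=\{\rho_0/2\}$ to obtain a common pole in $\mathcal D(\rho_0)$, and use Lemma 2.2.

For part 2, choose $0<b_1<b_2<\rho_0$ with $p\notin[b_1,b_2]$. Let $K$ be a small compact neighbourhood of the annulus with radii $b_1$ and $b_2$. The hypothesis continues $\mathbb EQ$ holomorphically from zero to the image $\Omega$ of $\psi$.

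Follow the curve $\psi([0,\theta_0])$ until it first reaches $|\rho|=b_2$. Along this arc the continuation agrees with that of Theorem 3.1. Each point of the arc that lies in the annulus is therefore within $2C/\log(1/\varepsilon)$ of $\partial\Omega$.

Koebe's theorem gives $(1-|\theta|^2)|\psi'(\theta)|\le4\operatorname{dist}(\psi(\theta),\partial\Omega)$. Consequently
$$\log\frac{1+|\theta_0|}{1-|\theta_0|}=\int_0^{\theta_0}\frac{2\,|d\theta|}{1-|\theta|^2}\ge\frac{b_2-b_1}{4C}\log\frac1\varepsilon .\qquad∎$$

## 4 Equilibrium analysis: many servers or relays

We next show that divergence does not require a large speed ratio. Fix an integer $n$ and constants $\sigma,\alpha>0$, and let
$$\mu_1=\dots=\mu_n=\mu,\qquad\mu_{n+1}=\dots=\mu_N=\sigma\mu .$$
Assume that a packet joins one of the first $n$ queues whenever one of them is shortest. In the relay model, assume also that $\mu\le\alpha/N$. Put $e_n(t)=\sum_{i=0}^nt^i/i!$.

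**Theorem 4.1.** *Suppose that $e_n$ has a zero $z$ with $\operatorname{Re}z>0$, and fix $\tau>|z|^2/\operatorname{Re}z$. Let $\rho_N=O(1/N)$ be the load at which $\lambda=\tau\mu$. Then, in either model and for all sufficiently large $N$, some state probability has no holomorphic extension to $\mathcal D(\rho_N)$. Its $\theta$-series diverges at every load in $[\rho_N,1)$, for every $G\ge0$. If $\sigma\ne1$, the same holds for $\mathbb EQ$.*

**Remark 4.2.** Suitable $n$ exist. By Szegő's theorem [17], every point of the curve $|\zeta e^{1-\zeta}|=1$, $|\zeta|\le1$, is a limit point of zeros of the polynomials $e_n(n\zeta)$. Identical servers with ties broken by lowest index satisfy the assumptions for every $n$, and so do identical relays with $a_k=1/N$ under that rule. Numerically, $e_9$ has the zeros $2.697\pm5.184\,i$, which allows $\tau=13$.

*Proof of Theorem 4.1.* Put $t=\lambda/\mu$ and let $|t|\le\tau$. We rescale time so that $D$ has rates $1$ and $\sigma$.

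**Step 1: reduction to one operator.** Forget the labels within each of the two groups. The resulting process is Markov, and each of its state probabilities is a finite sum of the original ones.

Let $b(x)$ be the number of non-empty queues, and let $v(x)$ be the total number of packets minus $b(x)$. We work in $\ell^1(V)$ with $V=2^bN^{v/2}$. Put $\Lambda=\operatorname{diag}(1+b)$ and
$$T=\Lambda^{-1}\big(t(A-I)+D-\mathbf 1\delta_0\big).$$
If $yT=-\delta_0$, summing the coordinates shows that $\nu_N=y\Lambda^{-1}$ has mass one and solves the balance equations. For $0<t<\tau$ and large $N$, it is therefore the equilibrium distribution of the classical model.

In the relay model we use instead $T'=(\Phi\Lambda)^{-1}((P-I)/\mu-\mathbf 1\delta_0)$ and $\nu_N=y(\Phi\Lambda)^{-1}$. Then
$$T'-T=\Lambda^{-1}(\Phi^{-1}-I)\big(t(A-I)-\mathbf 1\delta_0\big)+t\mu(\Phi\Lambda)^{-1}(A-I)\Phi D .$$
The diagonal entries of $\Phi^{-1}$ are $1+O(\mu b)$, and $\|A\|=O(\sqrt N)$. Hence $\|T'-T\|=O(N^{-1/2})$.

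**Step 2: block structure.** Call a queue *long* if it holds at least two packets. Delete from $T$ the off-diagonal terms that change the configuration of long queues. There are three kinds.

- A departure from a long queue divides $V$ by $\sqrt N$. Such departures have total rate $O(b)$.
- An arrival at a state with $b=N$ multiplies $V$ by $\sqrt N$. Its row carries the factor $1/(1+N)$.
- The term $\mathbf 1\delta_0$, in a row with $v\ge1$, divides $V$ by at least $\sqrt N$.

Each kind has norm $O(N^{-1/2})$, and what remains is block diagonal.

Consider a block with $j_1$ and $j_2$ long queues in the two groups, and let $j=j_1+j_2$. Its states are the numbers $(i,k)$ of queues of length one in the two groups, with $i\le n-j_1$ and $k\le N-n-j_2$. The weight is proportional to $2^{i+k}$.

The block is a truncation of the operator
$$T_{j_1j_2}(t)=\frac1{1+i+k+j}\big(\mathcal K-(j_1+\sigma j_2)I-\mathbf 1_{j=0}\,\mathbf 1\delta_0\big)$$
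on $\{0,\dots,n-j_1\}\times\mathbb Z_+$. Here $\mathcal K$ is the generator of Kosten's overflow model [13]. Arrivals occur at rate $t$ and increase $i$ if possible, and otherwise $k$. The coordinates decrease at rates $i$ and $\sigma k$.

**Step 3: uniform invertibility.** At $t=0$, each departure halves the weight, and the total departure rate is at least $\min(1,\sigma)b$. A Neumann series shows that all blocks, truncated or not, have uniformly bounded inverses at $t=0$. The empty state causes no difficulty, since its row is $-\delta_0$.

The coefficient of $t$ has norm at most $3/(1+j)$. Hence there is $j_0$ such that all blocks with $j\ge j_0$ are uniformly invertible for $|t|\le\tau$.

The coefficient of $t$ is also compact, because its row norms tend to zero as $k\to\infty$. By Riesz theory, the finitely many operators $T_{j_1j_2}(t)$ with $j<j_0$ are invertible for $|t|\le\tau$ outside a finite set $\mathcal E$.

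The condition on $\tau$ says that $z\in\mathcal D(\tau)$. Choose a small circle $\Gamma$ around $z$ that avoids $\mathcal E$ and encloses no other zero of $e_n$. Choose a connected open set $U$, relatively compact in $\mathcal D(\tau)\setminus\mathcal E$, that contains $\Gamma$ and a real interval.

For $j<j_0$, delete from $T_{j_1j_2}$ the single arrival that leaves the truncated block. This changes the operator by $O(1/N)$, so it remains uniformly invertible on $U$. The truncated block is now its restriction to a finite-dimensional invariant subspace, and inherits the bound on the inverse.

It follows that $T$ and $T'$ are uniformly invertible on $U$ for large $N$. Thus $\nu_N$ is holomorphic on $U$, and $y$ converges in norm, uniformly on $U$, to $-\delta_0T_{00}^{-1}$. The coordinates and the mean of $\nu_N$ therefore converge uniformly on $\Gamma$ to those of $\nu_\infty=-\delta_0T_{00}^{-1}\Lambda^{-1}$.

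**Step 4: a non-zero contour integral.** The vector $\nu_\infty$ has mass one and satisfies $\nu_\infty\mathcal K=0$. Summing over $k$ gives Erlang's loss equations, so
$$\sum_k\nu_\infty(i,k)=\frac{t^i}{i!\,e_n(t)} .$$
The zero $z$ is simple, because $e_n'(z)=-z^n/n!$. Hence $\oint_\Gamma\nu_\infty(0,k)\,dt\ne0$ for some $k$, and the same holds for $\nu_N(0,k)$ when $N$ is large.

Suppose that all state probabilities extended holomorphically to $t\in\mathcal D(\tau)$. The extension of $\nu_N(0,k)$ would then agree on $U$ with the function just constructed. This contradicts Cauchy's theorem.

Flow balance in each group gives
$$\sum_{i,k}(i+k)\nu_\infty(i,k)=t+\Big(\frac1\sigma-1\Big)\frac{t^{n+1}}{n!\,e_n(t)} .$$
For $\sigma\ne1$, the same argument thus applies to $\mathbb EQ$.

Finally, $t\mapsto\rho$ is a real Möbius map that takes $\mathcal D(\tau)$ onto $\mathcal D(\rho_N)$. Since $g\asymp N\mu$, we have $\rho_N=O(1/N)$. Lemma 2.2 completes the proof. ∎

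## 5 Equilibrium analysis: convergence to a wrong limit

We now leave the JSQ family. Consider three queues with lengths $x=(x_1,x_2,x_3)$, and Poisson arrivals at rate $\lambda=2\rho$. The dynamics depend only on which queues are empty.

- **Filling** ($x_3=0$, and either $x_1>0$ or $x_2=0$). Arrivals join queue 1, which is served at rate 1. A served packet moves to queue 2 with probability $\frac14$, and to queue 3 otherwise.
- **Circulation** ($x_1=0$ and $x_2>0$). Arrivals are rejected. Packets move from queue 2 to queue 3 at rate 1. If $x_3>0$, they move back at rate 4.
- **Draining** (all other states). Arrivals are rejected. At rate 1, a packet leaves the network from the first non-empty queue in the order $2,1,3$.

The state space consists of the states accessible from the empty state. Without arrivals the network empties, as PSA requires.

**Theorem 5.1.** *This network is positive recurrent for every $\rho>0$. There are functions $\tilde\pi(x)$, holomorphic on a common neighbourhood of $\overline{\mathcal D(1)}$ and positive on $(0,1]$, such that*
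$$\pi(x)=\frac{\tilde\pi(x)}{1-\frac{16}9(2\rho-1)^+\,\tilde\pi(0)},\qquad0<\rho\le1 .$$
*For all large $G$, the $\theta$-series of every $\pi(x)$ therefore converges geometrically on $[0,1]$. Its sum is $\tilde\pi(x)$, which equals $\pi(x)$ for $\rho\le\frac12$ and is strictly smaller for $\rho>\frac12$.*

*Proof.* We use regeneration at the empty state.

**Step 1: the filling period.** Put $\xi=\lambda/(1+\lambda)$, and let $C_k$ be the Catalan numbers. The probability that filling ends with $x_1=0$, after $n$ packets have been admitted, is
$$P_n=C_{n-1}\,\xi^{n-1}(1-\xi)^n4^{1-n}.$$
Let $B=\sum_{n\ge1}P_n$. Filling ends by a move to queue 3 with probability $1-B/4$. Such moves occur at rate $\frac34$, so the mean filling time after the first arrival is $F=(4-B)/3$. The mean draining time equals the mean number of admitted packets, which is $1+\lambda F$.

**Step 2: the cycle length.** During circulation, $x_3$ takes mean time $(4^k-1)/3$ to go from $k-1$ to $k$. It starts from $0$ with probability $\frac14$ and from $1$ otherwise, and circulation ends when it reaches $n$. The mean circulation time is therefore
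$$\sum_{k=1}^n\frac{4^k-1}3-\frac34=\frac{4^{n+1}}9-\frac n3-\frac{43}{36}.$$

The sum $\sum_n4^{n-1}P_n$ is the probability that an $M/M/1$ busy period ends, namely $\min(1,1/\lambda)$. The mean cycle length is thus
$$Z=\tilde Z-\frac{16}9\Big(1-\frac1\lambda\Big)^+,\qquad \tilde Z=\frac1\lambda+1+(1+\lambda)F+\frac{16}9-\sum_n\Big(\frac n3+\frac{43}{36}\Big)P_n .\tag{11}$$
It is finite for every $\lambda>0$, which proves positive recurrence.

**Step 3: continuation.** The disc $\overline{\mathcal D(1)}$ corresponds to $|\lambda-1|\le1$. On it,
$$|\xi|\le\tfrac23,\qquad|1-\xi|\le1,\qquad|1+\lambda|^2\ge1+2|\lambda|^2 .$$
In particular $|\xi|+\frac14|1-\xi|\le\frac{11}{12}$. Sums over filling paths, with weights polynomial in their length, therefore converge absolutely and uniformly on a neighbourhood of the disc.

Let $R(x)$ be the mean time spent in $x$ during a cycle, so that $R(0)=1/\lambda$. Filling and draining states are visited at most once per cycle. A given circulation state can follow only finitely many filling paths. Hence $\lambda\tilde Z$ and all the functions $\lambda R(x)$ are holomorphic on that neighbourhood.

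On the disc we also have $|\xi(1-\xi)|\le8^{-1/2}$. Since $nC_{n-1}=\binom{2n-2}{n-1}$,
$$|1+\lambda|\sum_nn|P_n|\le(1-8^{-1/2})^{-1/2}<\tfrac54 .$$
The last sum in (11) thus has modulus less than $2$. Moreover $\operatorname{Re}\big((1+\lambda)F\big)\ge\frac{11}{12}$. So $\operatorname{Re}\tilde Z>0$ for $\lambda\neq0$, while $\lambda\tilde Z=1$ at $\lambda=0$.

It follows that the functions $\tilde\pi(x)=R(x)/\tilde Z$ are holomorphic on a common neighbourhood of the disc. The formula in the theorem follows from $\pi(x)=R(x)/Z$ and (11). As $\pi=\tilde\pi$ near zero, the two have the same $\theta$-series, and convergence follows from Section 2.2. ∎

**Remark 5.2.** The wrong limit satisfies every balance equation, so a check of residuals does not detect the error. The example is tuned: the return rate $4$ exactly offsets the routing probability $\frac14$. At $\rho=\frac12$ the network is stable, but its mean queue length is infinite.

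## 6 Comparison of methods

In Section 5, analytic continuation from light traffic gives the wrong function. In the JSQ models it gives the right one, by Proposition 2.1. The bilinear map fails there because it needs a whole disc free of singularities.

A map onto a thin neighbourhood of the real segment avoids this difficulty. The device is classical, and we use the logarithmic map found, for example, in [2, Section 2.2]. For $n\ge8$, put $L=\log n$ and
$$\psi_n(\theta)=-\frac{\log\big(1-(1-1/L)\theta\big)}{\log L}.$$
Then $\psi_n(0)=0$ and $\psi_n(1)=1$. Let $h_n(\rho)$ be the sum of the Taylor coefficients of orders $0,\dots,n$ of $\theta\mapsto h(\rho\psi_n(\theta))$. It is a linear combination of the first $n+1$ Taylor coefficients of $h$, with weights that do not depend on the model.

**Proposition 6.1.** *Consider either model of Section 2, with any number of queues, any speeds and any tie-breaking rule. For every performance measure $h$ and every $\rho_0<1$,*
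$$\sup_{0\le\rho\le\rho_0}|h_n(\rho)-h(\rho)|=O\big(e^{-n/(4\log n)}\big).$$
*The implied constant depends on the model, on $h$ and on $\rho_0$.*

*Proof.* For $|\theta|\le1+1/(2L)$ we have $|(1-1/L)\theta|\le1-1/(2L)$. Hence $\psi_n(\theta)$ lies within $O(1/\log L)$ of $[0,1]$.

By Proposition 2.1, for large $n$ the function $h(\rho\psi_n(\theta))$ is holomorphic on this disc and bounded by a constant $C$, uniformly in $\rho\le\rho_0$. Cauchy's estimates bound the tail of its series at $\theta=1$ by $2CL(1+1/(2L))^{-n}$, which gives the claim. ∎

## 7 Conclusions and possible extensions

The analyticity hypothesis behind PSA fails for shortest queue routing, already with two exponential servers. In the examples of Sections 3 and 4, no choice of bilinear map restores convergence. The light traffic coefficients of JSQ models do still yield the correct answer under a different summation. For general stable networks, even convergence of PSA does not imply correctness.

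Three questions remain open. We have not settled (H) for identical servers with uniformly random tie-breaking, which includes the symmetric two-relay case computed in [16]. Theorem 3.1 is proved in continuous time, and we expect an analogue for two slotted relays. Finally, our divergence results concern the series themselves, and do not decide the convergence of their diagonal Padé approximants.

## References

1. I.J.B.F. Adan, J. Wessels and W.H.M. Zijm. Analysis of the asymmetric shortest queue problem. *Queueing Systems* 8 (1991), 1–58.
2. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
3. V.E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
4. J.P.C. Blanc. On a numerical method for calculating state probabilities for queueing systems with more than one waiting line. *J. Comput. Appl. Math.* 20 (1987), 119–125.
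5. J.P.C. Blanc. A numerical approach to cyclic-service queueing models. *Queueing Systems* 6 (1990), 173–188.
6. J.P.C. Blanc. The power-series algorithm applied to the shortest-queue model. *Oper. Res.* 40 (1992), 157–167.
7. J.W. Cohen. Analysis of the asymmetrical shortest two-server queueing model. *J. Appl. Math. Stochastic Anal.* 11 (1998), 115–162.
8. P.S. Dester, C. Fricker and D. Tibi. Stationary analysis of the shortest queue problem. *Queueing Systems* 87 (2017), 211–243.
9. G. Hooghiemstra, M. Keane and S. van de Ree. Power series for stationary distributions of coupled processor models. *SIAM J. Appl. Math.* 48 (1988), 1159–1166.
10. G. Hooghiemstra and G. Koole. On the convergence of the power series algorithm. *Performance Evaluation* 42 (2000), 21–39.
11. W.B. van den Hout and J.P.C. Blanc. The power-series algorithm for a wide class of Markov processes. CentER Discussion Paper 1994-87, 1994.
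12. G. Koole. On the power series algorithm. CWI, Amsterdam, 1994.
13. L. Kosten. Über Sperrungswahrscheinlichkeiten bei Staffelschaltungen. *Elektrische Nachrichten-Technik* 14 (1937), 5–12.
14. V.A. Malyshev and M.V. Menshikov. Ergodicity, continuity and analyticity of countable Markov chains. *Trans. Moscow Math. Soc.* 39 (1981), 1–48.
15. S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
16. M. Saxena, I. Dimitriou and S. Kapodistria. Analysis of the shortest relay queue policy in a cooperative random access network with collisions. arXiv:1810.00754, 2018.
17. G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.* 23 (1924), 50–64.

## Appendix A: Proof of Lemma 3.3

We rewrite (1)–(3) as a small perturbation of a triangular system. All constants depend only on $r$.

**The norm.** Fix $t\in[|\lambda|,r]$, and put
$$\eta=\eta_M,\qquad\delta=\varepsilon/\eta,\qquad s=r^{-1/2},\qquad\omega_M=1,\qquad\omega_m=(r+4t^m/\varepsilon)\,\omega_{m-1}.$$
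Assume that $\eta\le\frac12$. For $m>M$,
$$\delta\le\eta,\qquad s^{-m}\le\eta,\qquad r\omega_{m-1}\le\omega_m,\qquad\varepsilon\omega_m\le4(\varepsilon+t^m)\omega_{m-1}\le4\eta^2\omega_{m-1}.\tag{A.1}$$

Let $X$ consist of $d_M$ and the unknowns $d_m$, $f_m(i)$, $u_m(j)$, where $m>M$, $1\le i\le m$ and $0\le j<m$. Define $\|X\|$ as the supremum of
$$\frac{|d_m|}{\omega_m},\qquad\frac{|f_m(i)|}{s^{m-i}\omega_{m-1}},\qquad\frac{|u_m(j)|}{\delta^{m-1-j}\omega_{m-1}}$$
over all these coordinates. Below, $\mathcal O(b)$ denotes a linear form in $X$ of modulus at most $Cb\|X\|$.

**The states $(m,j)$ with $j<m$.** By (A.1), we have $\delta\omega_m\le4\eta\omega_{m-1}$. Also $\varepsilon/\delta=\eta$. Equation (3) therefore reads
$$u_m(j)=\frac{(1-p)\lambda}{1+\lambda}\,d_{m-1}\mathbf 1_{j=m-1}+\mathcal O(\eta\,\delta^{m-1-j}\omega_{m-1}).\tag{A.2}$$
Substituting this into (1) gives
$$f_m(m)=\kappa d_{m-1}+\mathcal O(\eta\,\omega_{m-1}).\tag{A.3}$$

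**The states $(i,m)$ with $i<m$.** Put
$$\Delta(i)=f_m(i+1)-f_m(i)=\varepsilon\nu(i,m),\qquad \chi(i)=\varepsilon\big(f_m(i)-f_{m+1}(i)\big).$$
For $1\le i<m$, equation (2) says that $\Delta(i)=\lambda\Delta(i-1)+\chi(i)$. Since $\sum_{i<m}\Delta(i)=f_m(m)$, these equations are equivalent to
$$\Delta(i)=\frac{\lambda^i}{1-\lambda^m}\Big[(1-\lambda)f_m(m)-\sum_{k=1}^{m-1}(1-\lambda^{m-k})\chi(k)\Big]+\sum_{k=1}^i\lambda^{i-k}\chi(k).\tag{A.4}$$

By (A.1), $\chi(k)=\mathcal O((\varepsilon+t^m)s^{m-k}\omega_{m-1})$. We sum (A.4) from $i$ to $m-1$ and use $rs<1<s$. This gives
$$f_m(i)=\frac{1-\lambda^i}{1-\lambda^m}f_m(m)+\mathcal O\big((\varepsilon+t^m)s^{m-i}\omega_{m-1}\big).\tag{A.5}$$
Since $r^i\le s^{-i}\le\eta s^{m-i}$, substitution of (A.3) yields
$$f_m(i)=\kappa d_{m-1}+\mathcal O(\eta s^{m-i}\omega_{m-1}),\qquad1\le i\le m.\tag{A.6}$$

**The diagonal.** At $i=m-1$, formula (A.4) becomes
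$$\lambda\nu(m-1,m)=\frac{\lambda^m(1-\lambda)}{\varepsilon(1-\lambda^m)}f_m(m)+\sum_{k=1}^{m-1}\frac{\lambda^{m-k}-\lambda^m}{1-\lambda^m}\big(f_m(k)-f_{m+1}(k)\big).$$
The coefficients in the last sum are $O(r^{m-k})$. They add up to $\lambda/(1-\lambda)+O(mr^m)$, and $mr^m=O(\eta)$.

Insert this expression and (A.6) into (2) with $i=m$. The result is
$$d_m=\frac{\lambda^m(1-\lambda)\kappa}\varepsilon\,d_{m-1}+\frac\kappa{1-\lambda}(d_{m-1}-d_m)-p\lambda d_{m-1}+\mathcal O(\eta\,\omega_m).$$
Now
$$1+\frac\kappa{1-\lambda}=\frac{1+p\lambda}{1-\lambda^2},\qquad\frac\kappa{1-\lambda}-p\lambda=\lambda^2\,\frac{1+p\lambda}{1-\lambda^2}.$$
The equation therefore reduces to
$$d_m=(\lambda^2+w_m)d_{m-1}+\mathcal O(\eta\,\omega_m).\tag{A.7}$$

**Solution.** Each substitution above is reversible, so (A.2), (A.6) and (A.7) are together equivalent to (1)–(3). Since $|\lambda+p|\le|1+p\lambda|$, we have
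$$|\lambda^2+w_m|\,\omega_{m-1}\le r\,\omega_m .$$

Prescribe $d_M$ and omit the $\mathcal O$-terms. The resulting system is solved by forward recursion for the $d_m$, followed by substitution for the other unknowns. By the last inequality, its inverse is bounded in terms of $r$ alone. The omitted terms form an operator of norm $O(\eta)$. For small $\eta$, a Neumann series thus gives a unique solution of finite norm with $d_M=1$, and $\|X\|\le C$.

For fixed $\varepsilon$ we have $\omega_m\asymp r^m$, whatever the value of $t$. The norms for different $t$ are therefore equivalent, and the solution does not depend on $t$. Taking $t=r$ shows that it is holomorphic in $|\lambda|<r$. It also shows that the sum of $|\nu|$ over level $m$ is at most $C_{\varepsilon,M}\,r^{m/2}$, which gives the convergence of the moments.

Finally, fix $m>M$. The parameter $\delta$ increases with $M$, so the part of the solution above level $m-1$ has finite norm for the problem started at $m-1$. By uniqueness, it equals $d_{m-1}$ times the solution of that problem. Applying (A.2), (A.3), (A.5) and (A.7) to that solution, with $t=|\lambda|$, gives (4)–(6). ∎
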